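# A Tight √(log log ρ) Price for an Unknown Distance in Deterministic Smoothing Methods for Convex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study nonsmooth convex multiobjective problems accessed through general smoothing functions with error constant $\kappa$ and known gradient constant $L$. A method tuned to $\kappa$ and to a bound $R$ on the distance to a solution reaches merit value $O(\sqrt{\kappa L}\,R/N)$ in $N$ oracle calls. We prove that if $R$ is known only within a factor $\rho$, then in dimension $2N+2$ every deterministic method loses a factor of order $\sqrt{\log\log\rho}$, provided $N\ge\log_2\log_2\rho$. We also construct a method that loses no more than this, even when $\kappa$ is known only within a factor $\rho'$, once $N$ exceeds a constant times $\log\log\rho\cdot\log^2(2\rho')$. The loss disappears if a target accuracy is prescribed in place of a budget.

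## 1 Introduction

Problems with several nonsmooth criteria are often solved by applying an accelerated method to smooth approximations. The right amount of smoothing depends on constants that are rarely available. We ask what this lack of information costs for

$$
(MOP)\qquad \min_{x\in\mathbb R^n}F(x)=(f_1(x)+g_1(x),\dots,f_m(x)+g_m(x))^T,
$$

where all $f_i,g_i:\mathbb R^n\to\mathbb R$ are convex. Each $f_i$ is accessed through approximations $\tilde f_i(\cdot,\mu)$ with error at most $\kappa\mu$ and $(L/\mu)$-Lipschitz gradient.

For smooth $f_i$, Tanabe et al. [2] proved an $O(1/k^2)$ rate for a merit function $u_0$; see also Sonntag and Peitz [3]. Huang [1] introduced the extrapolation coefficient $\frac{k+\alpha-4}{k+\alpha-1}$, combined it with smoothing, and stated an $O(1/k)$ rate for the nonsmooth problem. That algorithm is given $L$, but neither $\kappa$ nor a distance bound $R$. Its printed step sizes do not decrease with $\mu_k$, as the descent lemma would require, so we do not rely on its rate theorem. We determine the best guarantee, up to a constant, that any deterministic method can have when only ranges for $\kappa$ and $R$ are available.

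When all constants are known, the schemes of Nesterov [4] and of Beck and Teboulle [5] give error $O(\sqrt{\kappa L}\,R/N)$. For max-structured functions, Tran-Dinh [6] obtains a bound of order $(LR^2/\mu_1+\kappa\mu_1)/k$. This loses a factor $\sqrt\rho$ if $R$ is known only within a factor $\rho$. Trying all scales reduces the loss to $\log\rho$. Bian and Wu [7] need no constants and obtain $o(\ln^\sigma k/k)$, $\sigma\in(\frac12,1]$, on each fixed problem. Wu and Grimmer [8] treat unknown growth constants, given the smoothing constants and a target accuracy.

The closest work concerns stochastic subgradients. Carmon and Hinder [9] tune the step size by bisection. In [10] they prove lower bounds on the "price of adaptivity", including a double-logarithmic one that comes from gradient noise. We adopt their formulation, but our oracle is exact.

Let $\rho\ge16$ and $\Lambda=\log_2\log_2\rho$. Assume that $L$ is known and that subproblems involving the $g_i$ are solved exactly. We prove the following.

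* **Lower bound (Theorem 3.1).** If $R$ is known only within a factor $\rho$ and $N\ge\Lambda$, every deterministic method has merit value at least $\frac1{12}\sqrt{\Lambda}\sqrt{\kappa L}\,R/N$ on some problem in dimension $2N+2$. This holds for every $m$, even if $\kappa$ is known.
* **Matching method (Theorem 6.3).** The value $O(\sqrt\Lambda\sqrt{\kappa L}\,R/N)$ is attained for all $m$ and $n$, even if $\kappa$ is known only within a factor $\rho'$, provided $N\ge C\Lambda\log_2^2(2\rho')$.
* **Prescribed accuracy (Theorem 6.4).** Given $\varepsilon$ and an arbitrary guess $\kappa_0$, a point with $u_0\le\varepsilon$ is produced within $O(1+\sqrt{\kappa L}\,R/\varepsilon+\log^2(\kappa/\kappa_0))$ calls, with no information on $R$.

The lower bound concerns the general smoothing functions used in [1, 7]. It does not cover randomized methods or methods restricted to a particular smoothing, such as that of [4].

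The lower bound builds on the resisting oracle of Nemirovski and Yudin [11], smoothed as in Guzmán and Nemirovski [12]. The method bounds $R$ from below by observed displacements, as in [9, 13]. Bisection with full-length runs would lose a factor $\Lambda$, so we bisect with short runs and recheck them at increasing lengths. This resembles searching with lies [14] and rewinding in interactive coding [15]. The constant $\kappa$ is handled by comparing scales, in the spirit of Lepskii [16]. The comparison is cheap because it uses Huang's coefficient with a very large $\alpha$.

## 2 Preliminary Results

Norms are Euclidean and vector inequalities are componentwise. Constants denoted by $C$ or hidden in $O(\cdot)$ are absolute. The merit function

$$
u_0(x)=\sup_{z\in\mathbb R^n}\min_{i}\,[F_i(x)-F_i(z)]
$$

is nonnegative and vanishes exactly at the weakly Pareto optimal points [2].

**Definition 2.1** ([1, 7]). A function $\tilde f:\mathbb R^n\times(0,\infty)\to\mathbb R$ is a *smoothing function* of a convex function $f$, with constants $\kappa,L>0$, if

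1. $\tilde f(\cdot,\mu)$ is convex and has an $(L/\mu)$-Lipschitz gradient;
2. with $\tilde f(\cdot,0):=f$, we have $|\tilde f(x,\mu)-\tilde f(x,\nu)|\le\kappa|\mu-\nu|$ for all $x$ and all $\mu,\nu\ge0$.

The other conditions listed in [1, 7] follow from these. Convergence to $f$ is uniform, and passing to the limit in the gradient inequality gives gradient consistency.

An *oracle call* at $(y,\mu)$ returns $\tilde f_i(y,\mu)$ and $\nabla\tilde f_i(y,\mu)$ for all $i$. For $\mu=0$ it returns the values $f_i(y)$. The $g_i$ are known, and only oracle calls are counted. A deterministic method chooses each call, and its output, as an arbitrary function of the earlier answers.

For the initial point $x_0$, put

$$
\Phi(x)=\max_i\,[F_i(x)-F_i(x_0)],\qquad \Phi^*=\inf\Phi=-u_0(x_0).
$$

**Assumption 2.1.** Each $f_i$ has a smoothing function with constants $\kappa,L$, and $\Phi$ has a minimizer $z^*$ with $\|z^*-x_0\|\le R$.

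The level-set assumption of [2], of which [1] uses a variant, implies the second part. With constant $R^2$, it provides for every $x$ with $F(x)\le F(x_0)$ a weakly Pareto optimal $z$ with $F(z)\le F(x)$ and $\|z-x_0\|\le R$. The minimum of $\Phi$ over this ball is then global.

**Lemma 2.2.** For all $x$ we have $u_0(x)\le\Phi(x)-\Phi^*$.

*Proof.* Given $z$, let $i$ attain the maximum in $\Phi(z)$. Then $F_i(x)-F_i(z)\le\Phi(x)-\Phi(z)\le\Phi(x)-\Phi^*$. ∎

From now on we translate so that $x_0=0$.

## 3 A lower bound for nonsmooth multiobjective optimization

A decrease of $\tilde f(\cdot,\mu)$ smaller than $\kappa\mu$ need not reflect any decrease of $f$. The oracle below exploits this. It reveals whether a smoothing scale is too large or too small only after many calls at that scale.

**Theorem 3.1.** Let $m\ge1$, $\kappa,L,R_0>0$, $\rho\ge16$ and $N\ge\Lambda$. For every deterministic method making $N$ calls, there are $R\in[R_0,\rho R_0]$ and a problem on $\mathbb R^{2N+2}$ satisfying Assumption 2.1 on which the output $\hat x$ obeys

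$$
u_0(\hat x)\ge\frac{\sqrt\Lambda}{12}\cdot\frac{\sqrt{\kappa L}\,R}{N}.
$$

The problem also satisfies the level-set assumption of [2] with constant $R^2$.

*Proof.* We take $g_i=0$ and $f_i=f$ for all $i$. Then $u_0=f-\min f$, and both distance assumptions say that $f$ has a minimizer of norm at most $R$. It suffices to treat $\kappa=L=1$, since $\sqrt{\kappa L}\,\tilde f(x,\mu\sqrt{\kappa/L})$ then gives the general case. Put

$$
H=\lfloor\Lambda/2\rfloor\ge\Lambda/4,\qquad M=\lceil N/H\rceil,\qquad \gamma=\frac1{\sqrt{6M}},\qquad b=\frac{\gamma R_0}{\sqrt{N+1}}.
$$

*Step 1: the answers.* Call $[2^jb,2^{j+1}b)$ cell $j$. The oracle maintains integers $j_-$ and $j_+$, initially $0$ and $4^H-1$. Cell $j$ is *open* if $j_-\le j<j_+$.

At the $k$th call $(y_k,\mu_k)$, choose a unit vector $v_k$ orthogonal to $y_1,\dots,y_k$ and $v_1,\dots,v_{k-1}$. Set $\gamma_k=\gamma$ if $\mu_k<2^{j_+}b$, and $\gamma_k=0$ otherwise. Define

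$$
S_k(\nu)=\sum_{l<k,\ \mu_l\le\nu}\gamma_l^2\mu_l,\qquad
D_k(\mu)=\sup_{\nu\ge0}\Big\{S_k(\nu)-\tfrac12(\nu-\mu)_+\Big\},
$$

$$
c_k(w,\mu)=-D_k(\mu_k)-\tfrac12|\mu-\mu_k|-\gamma_k\langle v_k,w\rangle,\qquad h_k=\max_{l\le k}c_l .
$$

Answer with the value and gradient at $y_k$ of the Moreau envelope

$$
x\mapsto\min_w\Big\{h_k(w,\mu_k)+\frac1{2\mu_k}\|x-w\|^2\Big\},
$$

or with $h_k(y_k,0)$ if $\mu_k=0$.

If this was the $M$th call in an open cell $j$, *split*: set either $j_+=j$ or $j_-=j+1$, whichever leaves more cells open, breaking ties arbitrarily. Treat the output as a last call $(y_{N+1},\mu_{N+1})=(\hat x,0)$. The dimension $2N+2$ suffices to choose all the $v_k$.

The functions $D_k$ are nonnegative, $\frac12$-Lipschitz and nondecreasing in $k$. Since $S_k$ is nondecreasing, the supremum defining $D_k(\mu)$ may be restricted to $\nu\ge\mu$. Hence

$$
D_{k+1}(\mu_k)=D_k(\mu_k)+\gamma_k^2\mu_k. \tag{1}
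$$

*Step 2: little true decrease is revealed.* From now on $j_\pm$ denote the final values. There are at most $N/M\le H$ splits, and each retains at least half of $j_+-j_-+1$. Thus $j_+-j_-\ge2^H-1\ge H$. Put $E=2^{j_+-1}b$.

Each cell $j\ge j_-$ received at most $M$ calls with $\gamma_k\ne0$, because it was open at each such call. The cell containing $\nu$ therefore contributes at most $\gamma^2M\nu$ to $S_{N+1}(\nu)$ if its index is at least $j_-$. The lower cells with index at least $j_-$ contribute at most $2\gamma^2M\nu$ in total. All remaining contributing calls have $\mu_k<2^{j_-}b$. So

$$
S_{N+1}(\nu)\le\gamma^2\big(N2^{j_-}b+3M\nu\big)\le\frac{H2^{j_-}b}{6}+\frac\nu2 .
$$

Since $H\le2^{H-1}\le2^{j_+-j_--1}$, we obtain

$$
D_{N+1}(0)\le E/6. \tag{2}
$$

*Step 3: the problem.* Add the piece $c_{N+2}(w,\mu)=-E-\mu/2$, and define

$$
h=\max_{k\le N+2}c_k,\qquad f=h(\cdot,0),\qquad
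\tilde f(x,\mu)=\min_w\Big\{h(w,\mu)+\frac1{2\mu}\|x-w\|^2\Big\}.
$$

As a Moreau envelope, $\tilde f(\cdot,\mu)$ is convex with a $(1/\mu)$-Lipschitz gradient. Exchanging the minimum with a maximum over the unit simplex gives

$$
\tilde f(x,\mu)=\max_\lambda\Big\{\sum_{k\le N+2}\lambda_kc_k(x,\mu)-\frac\mu2\Big\|\sum_{k\le N+1}\lambda_k\gamma_kv_k\Big\|^2\Big\}.
$$

The right side equals $f(x)$ at $\mu=0$. It is Lipschitz in $\mu$ with constant $\frac12+\frac{\gamma^2}2\le1$. Thus Definition 2.1 holds.

*Step 4: the answers are those of $\tilde f$.* Fix $k\le N$. Let $w_k$ be the minimizer in the envelope used for the $k$th answer, with $w_k=y_k$ if $\mu_k=0$. Optimality gives $w_k=y_k+\mu_k\sum_{l\le k}\lambda_l\gamma_lv_l$ for some convex weights $\lambda_l$. Hence $\langle v_k,w_k\rangle\le\mu_k\gamma_k$, and $\langle v_l,w_k\rangle=0$ for $l>k$. By (1),

$$
h_k(w_k,\mu_k)\ge c_k(w_k,\mu_k)\ge-D_{k+1}(\mu_k).
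$$

For $k<l\le N+1$,

$$
c_l(w_k,\mu_k)=-D_l(\mu_l)-\tfrac12|\mu_k-\mu_l|\le-D_l(\mu_k)\le-D_{k+1}(\mu_k).
$$

By (2), also $c_{N+2}(w_k,\mu_k)\le-D_{N+1}(0)-\mu_k/2\le-D_{k+1}(\mu_k)$.

Therefore $h\ge h_k$ everywhere, with equality at $(w_k,\mu_k)$. This settles the case $\mu_k=0$. For $\mu_k>0$, both envelopes have the minimizer $w_k$ at $y_k$. They have the same value there and the same gradient $(y_k-w_k)/\mu_k$.

*Step 5: the error.* Let $z^*=(E/\gamma)\sum_{k\le N+1}v_k$. If $\gamma_k=\gamma$, then $c_k(z^*,0)\le-E$. If $\gamma_k=0$, then $\mu_k\ge2^{j_+}b=2E$, and again $c_k(z^*,0)\le-E$. So $f(z^*)=-E=\min f$, and

$$
R:=\|z^*\|=\frac{E\sqrt{N+1}}\gamma=2^{j_+-1}R_0 .
$$

This lies in $[R_0,\rho R_0]$ because $1\le j_+\le4^H\le\log_2\rho$.

Finally, $f(\hat x)\ge c_{N+1}(\hat x,0)=-D_{N+1}(0)\ge-E/6$. Using $M\le2N/H$ and $N+1\le2N$,

$$
u_0(\hat x)\ge\frac56E=\frac{5R}{6\sqrt{6M(N+1)}}\ge\frac{\sqrt H}{6}\cdot\frac RN\ge\frac{\sqrt\Lambda}{12}\cdot\frac RN .\qquad∎
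$$

## 4 An accelerated proximal gradient method with a large extrapolation parameter

In all remaining constructions and proofs we take $L=1$. This is achieved by using $\tilde f_i(x,L\mu)$, which replaces $\kappa$ by $\kappa L$. Define

$$
\Phi_\mu(u)=\max_i\,[\tilde f_i(u,\mu)+g_i(u)-F_i(x_0)],
$$

$$
\ell_\mu(u;y)=\max_i\,[\tilde f_i(y,\mu)+\langle\nabla\tilde f_i(y,\mu),u-y\rangle+g_i(u)-F_i(x_0)].
$$

The function $\ell_\mu$ is the model in the subproblem of [1, 2], with the reference values fixed at $F(x_0)$. Definition 2.1 and the descent lemma give

$$
|\Phi_\mu-\Phi|\le\kappa\mu,\qquad
\ell_\mu(u;y)\le\Phi_\mu(u)\le\ell_\mu(u;y)+\frac1{2\mu}\|u-y\|^2. \tag{3}
$$

For a center $z$ and a weight $A>0$, write

$$
q(u)=\frac1{2A}\|u-z\|^2,\qquad P=\Phi+q,\qquad P_\mu=\Phi_\mu+q.
$$

**Algorithm 1** (a short accelerated run)

**Input:** $z$, $A$, $\mu\in(0,A]$, $\theta\in(0,1]$, and $w_{-1}=w_0$.

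1. Set $\tau=\sqrt{A/\mu}$, $K=\lceil\theta\tau\rceil$ and $\alpha=2+4\tau^2/K$.
2. For $k=0,\dots,K-1$, compute
$$
y_k=w_k+\frac{k+\alpha-4}{k+\alpha-1}(w_k-w_{k-1}),\qquad
w_{k+1}=\arg\min_u\Big\{\ell_\mu(u;y_k)+q(u)+\frac1{2\mu}\|u-y_k\|^2\Big\}.
$$
3. Set $\Psi=\max_{k<K}\ell_\mu(\cdot;y_k)+q$.

**Output:** $w_K$ and $z^+=\arg\min\Psi$.

The run makes $K$ calls, and $\Psi\le P_\mu$. The next estimate is the energy argument of [1, 17]. The large $\alpha$ makes it informative even when $\theta$ is small.

**Proposition 4.1.** Algorithm 1 satisfies

$$
P_\mu(w_0)-P_\mu(w_K)\ge\frac{\theta^2}{16}\,\big[P_\mu(w_0)-\min\Psi\big].
$$

*Proof.* Put

$$
\sigma_k=P_\mu(w_k)-\min\Psi\ge0,\qquad t_k=\frac{k+\alpha-2}2,\qquad v_k=t_kw_k-(t_k-1)w_{k-1}.
$$

Since $\tau\ge1$, we have $K\le2\tau$ and $t_0=2\tau^2/K\ge1$. By (3) and strong convexity of the subproblem, for all $u$,

$$
P_\mu(w_{k+1})+\frac1{2\mu}\|u-w_{k+1}\|^2\le\Psi(u)+\frac1{2\mu}\|u-y_k\|^2.
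$$

Take $u=(1-1/t_{k+1})w_k+z^+/t_{k+1}$. Then $t_{k+1}(u-w_{k+1})=z^+-v_{k+1}$ and $t_{k+1}(u-y_k)=z^+-v_k$. Convexity gives $\Psi(u)\le\min\Psi+(1-1/t_{k+1})\sigma_k$. As $t_{k+1}(t_{k+1}-1)=t_k^2-\frac14$, we obtain

$$
t_{k+1}^2\sigma_{k+1}+\frac1{2\mu}\|v_{k+1}-z^+\|^2\le t_k^2\sigma_k+\frac1{2\mu}\|v_k-z^+\|^2.
$$

We have $v_0=w_0$, and strong convexity of $\Psi$ gives $\frac1{2A}\|w_0-z^+\|^2\le\sigma_0$. Hence $t_K^2\sigma_K\le(t_0^2+\tau^2)\sigma_0$. Moreover,

$$
t_K^2\ge t_0^2+Kt_0=t_0^2+2\tau^2,\qquad t_K=\frac{2\tau^2}K+\frac K2\le\frac{4\tau^2}K\le\frac{4\tau}\theta .
$$

Therefore $\sigma_0-\sigma_K\ge\tau^2\sigma_0/t_K^2\ge\theta^2\sigma_0/16$. ∎

**Definition 4.1.** An *$(A,\delta)$-step from $z$* is a pair $(x,z^+)$ such that

$$
\Phi(x)+\frac1{2A}\|u-z^+\|^2\le\Phi(u)+\frac1{2A}\|u-z\|^2+\delta\qquad\text{for all }u. \tag{4}
$$

We call $x$ its *candidate point*. Its *length* for a guess $\bar\kappa$ is $\sqrt{\bar\kappa A/\delta}$.

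Given two very different guesses for $\kappa$, we can cheaply either refute the smaller one or compute a step that is valid under the larger one.

**Proposition 4.2.** Let $0<\kappa_1\le\kappa_2$ and $\omega=(\kappa_1/\kappa_2)^{1/4}$. Given $z$ and $A,\delta>0$, there is a procedure that makes

$$
O\big(\omega\sqrt{\kappa_2A/\delta}+\log(2/\omega)\big)
$$

calls and either rejects or returns a pair. If $\kappa\le\kappa_1$, it does not reject. If $\kappa\le\kappa_2$, any returned pair is an $(A,\delta)$-step from $z$.

*Proof.* The procedure has three phases.

*Phase 1.* Compute $x=\arg\min\{\ell_{2A}(\cdot;z)+q\}$. By (3) and strong convexity, for all $u$,

$$
\Phi(x)+\tfrac12q(x)+\frac1{2A}\|u-x\|^2\le P(u)+4\kappa A.
$$

If $\frac12q(x)+\delta\ge4\kappa_2A$, return $(x,x)$. This pair satisfies (4) when $\kappa\le\kappa_2$. Otherwise $\delta<4\kappa_2A$, and the gap $G=P(x)-\min P$ is at most $8\kappa_2A$ when $\kappa\le\kappa_2$.

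*Phase 2.* Put $\nu_s=2^s\omega^2\delta/(256\kappa_1)$. Let $S$ be the least integer with $\kappa_1\nu_S\ge\kappa_2A$; it is positive because $\delta<4\kappa_2A$. For $s=S,S-1,\dots,0$, perform one *round*. A round consists of 32 runs of Algorithm 1 with $\theta=1$ and $\mu=\min\{\nu_s,A\}$. Each run starts at $x$ and replaces $x$ by $w_K$.

Since $\min\Psi\le\min P_\mu$, Proposition 4.1 shows that a round multiplies $P_\mu(x)-\min P_\mu$ by at most $(15/16)^{32}<1/7$.

Suppose $\kappa\le\kappa_1$. We claim that $G\le8\kappa_1\nu_s$ before round $s$. This holds for $s=S$. If it holds for $s$, then by (3) the gap after the round is at most

$$
\tfrac17(8+2)\kappa_1\nu_s+2\kappa_1\nu_s\le4\kappa_1\nu_s=8\kappa_1\nu_{s-1}.
$$

This proves the claim, and the phase ends with $G\le4\kappa_1\nu_0=\omega^2\delta/64$.

*Phase 3.* Run Algorithm 1 from $w_0=x$ with $\theta=\omega$ and $\mu=\delta/(128\kappa_2)<A$. Use two more calls to evaluate $\pi=P_\mu(x)-P_\mu(w_K)$. Reject if $\pi>\omega^2\delta/32$. Otherwise return $(x,z^+)$.

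If $\kappa\le\kappa_1$, then $\pi\le G+2\kappa_1\mu\le(\omega^2+\omega^4)\delta/64$, so there is no rejection.

If there is no rejection, Proposition 4.1 gives $\Phi_\mu(x)\le P_\mu(x)\le\min\Psi+\delta/2$. By strong convexity of $\Psi$,

$$
\Phi_\mu(x)+\frac1{2A}\|u-z^+\|^2\le\Psi(u)+\frac\delta2\le P_\mu(u)+\frac\delta2 .
$$

When $\kappa\le\kappa_2$ we have $2\kappa\mu\le\delta/2$, and (4) follows from (3).

*Cost.* The rounds with $\nu_s\le A$ cost $O(\sqrt{A/\nu_0})=O(\omega\sqrt{\kappa_2A/\delta})$ in total, by a geometric sum. Since $\nu_S<2A\omega^{-4}$, there are $O(\log(2/\omega))$ other rounds, each making 32 calls. Phases 1 and 3 cost $O(1+\omega\sqrt{\kappa_2A/\delta})$. ∎

**Proposition 4.3.** Consider a scheme that, for any guess $\bar\kappa$ and whatever pairs it receives, requests at most $B$ steps of total length at most $W$. Suppose $\kappa_0\le\kappa\le16^p\kappa_0$, where $\kappa_0$ and the integer $p\ge0$ are known. Then with $O(W+B(p+1)^2)$ calls we can run the scheme several times, so that at least one run is completed, has $\bar\kappa\le16\kappa$, and receives only valid steps. This count includes evaluating $\Phi$ at all candidate points.

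*Proof.* Start with $i=0$ and $j=p$. While $i\le j$, run the scheme with $\bar\kappa=16^j\kappa_0$. Serve its requests by Proposition 4.2 with $\kappa_1=16^i\kappa_0$ and $\kappa_2=\bar\kappa$. At a rejection, abandon the run and increase $i$ by one. If the run is completed, decrease $j$ by one.

Let $j^*\ge0$ be the least index with $\kappa\le16^{j^*}\kappa_0$. No rejection occurs when $i=j^*$, so $i\le j^*$ throughout. The loop ends with $j<i\le j^*$. Hence a run with $j=j^*$ was completed, and it has the stated properties.

The difference $s=j-i$ takes each value $p,\dots,0$ once, and then $\omega=2^{-s}$. The total cost is $\sum_{s=0}^pO(2^{-s}W+B(s+1))$. ∎

## 5 A search method for an unknown distance

We now construct a scheme to which Proposition 4.3 will be applied. Let $U$ be the least value of $\Phi$ among $x_0$ and all candidate points of the run. In the analysis of this scheme, all steps are assumed valid.

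**Definition 5.1.** A pair $(h,d)\in[0,\infty)\times\mathbb R^n$ is a *certificate of height $h$ at level $e>0$* if $\|d\|^2\le2h$ and

$$
h\,[\Phi(u)-U]\ge e\big(\tfrac12\|d\|^2-h\big)-\langle d,u\rangle\qquad\text{for all }u. \tag{5}
$$

The pair $(0,0)$ is a certificate at every level. The coefficient of $e$ in (5) is nonpositive, so a certificate remains valid at every higher level. Taking $u=z^*$ and using $\|d\|R-\frac e2\|d\|^2\le\frac{R^2}{2e}$ gives, for $h>0$,

$$
U-\Phi^*\le e+\frac{R^2}{2he}. \tag{6}
$$

Given a stored pair $(h,d)$ and an increment $c>0$, the operation $\mathrm{Test}(e,c)$ requests a $(ce,e/2)$-step $(x,z^+)$ from the center $ed$. It puts $h'=h+c$ and $d'=z^+/e$. The test *escapes* if $\|d'\|^2>2h'$, and otherwise it *yields* $(h',d')$. It does not change the stored pair.

**Lemma 5.1.** Let the stored pair be a certificate at level $e$. If $\mathrm{Test}(e,c)$ yields a pair, that pair is a certificate at level $e$. If it escapes, then

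$$
R\ge\frac{ec}{2\sqrt{2h'}} .
$$

*Proof.* Since $\Phi(x)\ge U$, inequality (4) gives

$$
c\,[\Phi(u)-U]\ge\frac e2\big(\|d'\|^2-\|d\|^2-c\big)-\langle d'-d,u\rangle .
$$

Adding (5), we get

$$
h'[\Phi(u)-U]\ge e\big(\tfrac12\|d'\|^2-h'+\tfrac c2\big)-\langle d',u\rangle .
$$

This proves the first claim. For the second, take $u=z^*$, so that the left side is nonpositive. With $s=\|d'\|>\sqrt{2h'}$,

$$
R\ge e\Big(\frac s2-\frac{h'-c/2}{s}\Big).
$$

The right side increases with $s$ and equals the claimed bound at $s=\sqrt{2h'}$. ∎

An escape shows that the level is not much too large. A short test that does not escape only suggests that the level is too large, so the algorithm rechecks it with longer tests. If a recheck escapes, the earlier certificate becomes usable at all remaining levels. Its height pays for the work that is discarded.

**Algorithm 2** (bisection with rechecking)

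**Input:** $R_0>0$, $\rho\ge16$, a guess $\bar\kappa>0$, and $Q>0$.

1. Let $J=\log_2\rho$, and let $T=2^I$ be the least power of two with $T\ge2\Lambda$. Put $a=Q^2/(\bar\kappa T)$, and $e(j)=2^j\sqrt{\bar\kappa}\,R_0/Q$ for real $j$.
2. Initialize the global variables $l=0$ and $(h,d)=(0,0)$. Call $\mathrm{Search}(I,J)$.
3. For each $e=2^{-s}e(l)$ with $s=0,\dots,2I+1$, request a $(Q^2e/\bar\kappa,\ e)$-step from $x_0$.

**Output:** a point with least $\Phi$ among $x_0$ and the candidate points.

The call $\mathrm{Search}(i,r)$ returns a number $r'\le r$. If $r'<r$, it also returns a pair.

$\mathrm{Search}(0,r)$:

1. Put $j=(l+r)/2$ and perform $\mathrm{Test}(e(j),2a)$.
2. If it yields a pair, return $j$ with that pair.
3. If it escapes, set $l=j$ and return $r$.

$\mathrm{Search}(i,r)$ for $i\ge1$:

1. Compute $r_1=\mathrm{Search}(i-1,r)$ and then $r_2=\mathrm{Search}(i-1,r_1)$. If $r_2=r$, return $r$.
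2. Let $\mathcal C$ be the pair from the second call if $r_2<r_1$, and from the first call otherwise.
3. Perform $\mathrm{Test}(e(r_2),2^{i+1}a)$. If it yields a pair, return $r_2$ with that pair.
4. If it escapes, set $l=r_2$ and $(h,d)=\mathcal C$, and return $r$.

## 6 Convergence rate of Algorithm 2

**Proposition 6.1.** Assume that all steps are valid. Suppose $\mathrm{Search}(i,r)$ starts with $l<r$ and with a stored certificate of height $h$ at level $e(l)$. Let it return $r'$ and leave the values $l'$ and $h'$. Then:

1. $l\le l'<r'\le r$, $h'\ge h$, and the stored pair is a certificate at level $e(l')$;
2. if $r'<r$, the returned pair is a certificate at level $e(r')$ of height at least $h+2^{i+1}a$;
3. $\displaystyle\frac{h'-h}{a}+\log_2\frac{r-l}{r'-l'}\ge2^i$.

*Proof.* We use induction on $i$. For $i=0$, the test is made at a level above $e(l)$, so Lemma 5.1 applies. The interval is halved and the stored pair is unchanged. All three claims follow.

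Let $i\ge1$. By the induction hypothesis, claim 1 holds after the two inner calls, with $r_2$ in place of $r'$. Adding their inequalities gives claim 3 at that point. This settles the case $r_2=r$.

If $r_2<r$, then $\mathcal C$ is a certificate at level $e(r_2)$ of height at least $h+2^ia$. The stored pair is also a certificate at that level, of height at least $h$.

If the test yields a pair, Lemma 5.1 gives claim 2, and claims 1 and 3 are unaffected.

If it escapes, then $l'=r_2<r=r'$ and the stored pair is $\mathcal C$. Claim 1 holds and claim 2 is vacuous. In claim 3, the first term is at least $2^i$ and the second is nonnegative. ∎

**Proposition 6.2.** Algorithm 2 requests at most $4T$ steps, of total length at most $10Q\sqrt T$. If Assumption 2.1 holds with $R\in[R_0,\rho R_0]$ and all steps are valid, then

$$
U-\Phi^*\le\frac{2\sqrt{\bar\kappa}\,R}{Q}.
$$

*Proof.* For each $i=0,\dots,I$, at most $2^{I-i}$ tests have increment $2^{i+1}a$. Each has length $2^{1+i/2}Q/\sqrt T$. So there are fewer than $2T$ tests, of total length at most

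$$
2Q\sqrt T\sum_{i\ge0}2^{-i/2}\le7Q\sqrt T.
$$

Line 3 requests $2I+2\le3\sqrt T$ steps of length $Q$. As $T\ge4$, both counts follow. They do not depend on the validity of the steps.

Put $e^*=\sqrt{\bar\kappa}R/Q$, so that $e(0)\le e^*\le e(J)$. Let $l$ denote its final value. The quantity $h+c$ in any test is a sum of increments of distinct tests. It is therefore at most $2(I+1)Ta\le2T^2a$. Also $c\ge2a$. By Lemma 5.1, an escape at level $e$ implies $R\ge e\sqrt a/(2T)$, that is, $e\le2T^{3/2}e^*$. Either $l=0$ or a test escaped at level $e(l)$. Hence

$$
e(l)\le2T^2e^*=2^{2I+1}e^*. \tag{7}
$$

*Case 1: $e^*\le2e(l)$.* By (7), line 3 uses some $e\in[e^*/2,e^*]$. Inequality (4) with $u=z^*$ gives

$$
U-\Phi^*\le e+\frac{(e^*)^2}{2e}\le2e^*.
$$

*Case 2: $e^*>2e(l)$.* Then $l+1<J$. Let $r'$ be the value returned by $\mathrm{Search}(I,J)$. By Proposition 6.1, one of the two terms in claim 3 is at least $T/2$.

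If it is the first, the stored certificate has height at least $Ta/2$ at level $e(l)<e^*$.

If it is the second, then $r'\le l+1<J$, because $T/2\ge\log_2J$. The returned certificate then has height at least $2Ta$ at level $e(r')<e^*$.

In both situations there is a certificate at level $e^*$ of height at least $Ta/2=Q^2/(2\bar\kappa)$. By (6), $U-\Phi^*\le2e^*$. ∎

**Theorem 6.3.** There is an absolute constant $C$ with the following property. Let $L,R_0,\kappa_0>0$, $\rho\ge16$, $\rho'\ge1$ and $N\ge C\Lambda\log_2^2(2\rho')$. There is a deterministic method, depending only on these numbers, that makes at most $N$ calls. On every problem satisfying Assumption 2.1 with $R\in[R_0,\rho R_0]$ and $\kappa\in[\kappa_0,\rho'\kappa_0]$, its output satisfies

$$
F(\hat x)\le F(x_0),\qquad u_0(\hat x)\le C\sqrt\Lambda\,\frac{\sqrt{\kappa L}\,R}{N}.
$$

*Proof.* Apply Proposition 4.3 to Algorithm 2 with $p=\lceil\log_{16}\rho'\rceil$. Output a point with least $\Phi$ among $x_0$ and the candidate points of all runs. Then $\Phi(\hat x)\le0$, which means $F(\hat x)\le F(x_0)$.

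Since $T<4\Lambda$, the number of calls is at most $C_1\big(Q\sqrt\Lambda+\Lambda\log_2^2(2\rho')\big)$ for an absolute constant $C_1$. This includes the call for $F(x_0)$. Take $Q=N/(2C_1\sqrt\Lambda)$ and $C=16C_1$, so that the budget is respected.

One completed run has valid steps and $\bar\kappa\le16\kappa$. Proposition 6.2 and Lemma 2.2 give $u_0(\hat x)\le8\sqrt\kappa R/Q$, which is the claim for $L=1$. ∎

For these $N$, Theorems 3.1 and 6.3 show that the optimal dimension-free guarantee of deterministic methods is

$$
\Theta\Big(\sqrt{\log\log\rho}\ \frac{\sqrt{\kappa L}\,R}{N}\Big).
$$

For example, if $R$ and $\kappa$ are each known within a factor $N$, the optimal order is $\sqrt{\kappa L}\,R\sqrt{\log\log N}/N$. The extra factor is absent when the accuracy is prescribed.

**Theorem 6.4.** There is a deterministic method, given only $L$, $\varepsilon>0$ and an arbitrary $\kappa_0>0$, with the following property. On every problem satisfying Assumption 2.1, its best point $\hat x$ satisfies $F(\hat x)\le F(x_0)$ and $u_0(\hat x)\le\varepsilon$ after

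$$
O\Big(1+\frac{\sqrt{\kappa L}\,R}{\varepsilon}+\log^2\frac\kappa{\kappa_0}\Big)
$$

calls and at all later times. The method is not required to detect when this has happened.

*Proof.* For $Q=1,2,4,\dots$, consider the scheme that requests one $(Q^2\varepsilon/\bar\kappa,\ \varepsilon/2)$-step from $x_0$. Its length is $\sqrt2\,Q$. Apply Proposition 4.3 to it on the range $[16^{-s}\kappa_0,16^s\kappa_0]$, where $s=\lceil\sqrt Q\rceil$. This costs $O(Q)$ calls, whether or not the range contains $\kappa$. Keep a point with least $\Phi$, starting from $x_0$.

Suppose the range contains $\kappa$ and $Q\ge4\sqrt\kappa R/\varepsilon$. Then some valid step has $\bar\kappa\le16\kappa$, and (4) gives

$$
\Phi(\hat x)-\Phi^*\le\frac{\bar\kappa R^2}{2Q^2\varepsilon}+\frac\varepsilon2\le\varepsilon .
$$

Summing the costs up to the first such $Q$ and applying Lemma 2.2 completes the proof. ∎
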